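\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ab}{\overline{A}}
\newcommand{\Cb}{\overline{C}}
\newcommand{\ab}{\overline{a}}
\newcommand{\bt}{\widetilde{\beta}}
\newcommand{\bb}{\overline{\beta}}

\title{Distribution-Free Identification at the Zero Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mavroeidis (2021) showed that the zero lower bound identifies the effects of monetary policy in a piecewise linear structural vector autoregression with Gaussian shocks. I show that neither Gaussianity nor linearity is needed. His reduced form, including the coefficients on lags of the unobserved shadow rate, is globally identified under an arbitrary positive shock density and a weak rank condition. Under a completeness condition, a nonparametric version of the model is identified up to a rotation of the shocks and a relabelling of the shadow rate. In both models I obtain the sharp identified set for the policy shock and the efficacy of unconventional policy in closed form, for any number of variables. If the policy shock is non-Gaussian and independent of the other shocks, this set is a single point whenever the bound creates a kink.
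\end{abstract}

\section{Introduction}

When the policy rate reaches the zero lower bound (ZLB), the economy starts to respond differently to shocks. Mavroeidis (2021) turned this change into a source of identification. In his censored and kinked structural vector autoregression (CKSVAR), the responses to a monetary policy shock are point identified if the shadow rate has no contemporaneous effect on the rest of the economy, and partially identified if that effect is attenuated. His argument uses Tobit and Heckit regressions, so it assumes Gaussian shocks and equations that are linear within each regime. Because the shadow rate is never observed at the bound, it is natural to ask whether identification comes from the ZLB or from these assumptions.

This paper shows that it comes from the ZLB. First, the reduced form of the CKSVAR is globally identified when the shocks have an arbitrary positive density. It suffices, for example, that one lag of the interest rate has a positive coefficient in the reduced-form interest rate equation. Second, the model remains identified, up to a rotation of the shocks and the units of the shadow rate, when both sides of it are unknown continuous functions of the current and lagged shadow rate and the other variables. This needs support and completeness conditions. Third, in both models the identified set for the policy shock is an explicit arc. In the linear model with more than two variables, this set was previously computed by a grid search. Fourth, when the policy shock is independent of the other shocks, I give a necessary and sufficient condition for the arc to shrink to a point. The condition fails only if two particular shocks are Gaussian. So Gaussianity is the least favourable case for identification: away from it, the efficacy of unconventional policy is point identified.

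The first result rests on a comparison of two histories, one of which predicts a lower interest rate than the other. Given the same shock, the shadow rate falls further below the bound after the first history than after the second. Neither shortfall is observed. Their difference, however, is a known function of the interest rate observed after the second history. Comparing the two distributions of outcomes therefore reveals what a known change in the shadow rate does, on impact and at every lag. The structural results are geometric. Movements of the shadow rate above and below the bound trace out two directions in the space of shocks. The data reveal both, and the policy shock lies in the plane that they span.

The closest work is Duffy and Mavroeidis (2026). Building on Matzkin (2008) and Berry and Haile (2018), they prove that a nonlinear SVAR with an unknown shock density is identified up to an orthogonal matrix. Their theorem requires all the variables to be observed, and they note that censoring complicates identification in the CKSVAR. With censoring, the transition density is seen only on a half-space and the observed process need not be Markov. I solve the censored problem, with latent lags. Aruoba, Mlikota, Schorfheide and Villalvazo (2022) and Ikeda, Li, Mavroeidis and Zanetti (2024) allow for censoring, but work with piecewise linear models and parametric likelihoods. Kolesár and Plagborg-Møller (2025) show that other statistical identification schemes can depend heavily on linearity.

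Several of the ideas I use come from elsewhere. Censoring one observation artificially to make it comparable with another is the device of Honoré (1992) and Honoré and Powell (1994), and Hu (2002) uses related trimming in panels with a lagged latent variable. Here the censoring moves a whole path of observations in an unknown direction, which is the parameter to be identified. Recovering a censored distribution from large values of a regressor is identification at infinity (Chamberlain, 1986). Completeness is used as in Newey and Powell (2003) and, for latent Markov states, Hu and Shum (2012). Independent non-Gaussian shocks are known to be identified up to their order and sign in fully observed models; see Comon (1994), Lanne, Meitz and Saikkonen (2017) and, for nonlinear models, Virolainen (2024). Those results leave open which shock is the policy shock. I show that the ZLB answers that question too.

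Section \ref{s:sem} explains the arguments in a static model with two variables. Section \ref{s:svar} gives the general results. Section \ref{s:app} uses them to interpret published estimates for the United States, and Section \ref{s:con} concludes. All proofs are in the Appendix.

\section{Simultaneous equations model}\label{s:sem}

Take the model of inflation $\pi_t$ and the interest rate $r_t$ in Mavroeidis (2021, Section 2), and add a binary variable $x_t$ that is independent of the shocks:
\begin{align*}
\pi_t&=\delta_1x_t+\beta r_t+\beta^*\min(r_t^*,0)+\varepsilon_{1t},\\
r_t^*&=\delta_2x_t+\gamma\pi_t+\varepsilon_{2t},\qquad r_t=\max(r_t^*,0).
\end{align*}
The variable $x_t$ enters both equations, so it is not an instrument. It stands in for the lags of a VAR. The shocks absorb the intercepts, are uncorrelated with variances $\sigma_1^2,\sigma_2^2$, and have an unknown positive density. If $(1-\gamma\beta)/(1-\gamma\beta^*)>0$, the unique solution is
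\[
\pi_t=\mu_1x_t+u_{1t}-\bt s_t,\qquad r_t=\mu_2x_t+u_{2t}-s_t,\qquad s_t=\min(\mu_2x_t+u_{2t},0),
\]
where $u_t$ is linear in the shocks and $\bt=(\beta-\beta^*)/(1-\gamma\beta^*)$ is the coefficient on the kink.

\subsection{Identification of the kink}

At high enough interest rates, the density of $(\pi_t,r_t)$ given $x_t=1$ is a translate of the density given $x_t=0$. This identifies $(\mu_1,\mu_2)$. Suppose that $\mu_2>0$. For any $y$ and any $\Delta>0$,
\begin{equation}\label{eq:recensor}
\min(y-\Delta,0)-\min(y,0)=\min\{\max(y,0)-\Delta,\,0\}.
\end{equation}
With $y=\mu_2+u_{2t}$ and $\Delta=\mu_2$, the left side is the difference between the unobserved values of $s_t$ at $x_t=0$ and $x_t=1$. The right side depends only on the interest rate at $x_t=1$. Taking expectations gives
\begin{equation}\label{eq:wald}
\bt=\frac{E(\pi_t\mid x_t=1)-E(\pi_t\mid x_t=0)-\mu_1}{E\{\min(r_t-\mu_2,0)\mid x_t=1\}}.
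\end{equation}
The denominator is strictly negative. Equation \eqref{eq:wald} replaces the Heckit regression and holds for every shock density. If instead $\mu_2=0$, the term $\bt s_t$ cannot be told apart from $u_{1t}$.

\subsection{Identification of the efficacy of policy}

Measure the shocks in standard deviations. Holding inflation fixed, a unit increase in $r_t^*$ corresponds to a change in the shocks of $\ab=(-\beta/\sigma_1,1/\sigma_2)'$ above the bound, and of $a^*=(-\beta^*/\sigma_1,1/\sigma_2)'$ below it. Given $\bt$ and $\Omega=var(u_t)$, the angle $\theta$ between these two vectors is known. The angle $\varphi$ between $a^*$ and the axis of the policy shock is not. When the efficacy $\lambda=\beta^*/\beta$ lies in $[0,1)$,
\[
\lambda=\frac{\tan\varphi}{\tan(\varphi+\theta)}\le\frac{1-\sin\theta}{1+\sin\theta}.
\]
For example, $\Omega=I_2$ and $\bt=-1/2$ give $\tan\theta=1/2$ and $\lambda\le(3-\sqrt5)/2$. This agrees with the bivariate bound in the Appendix of Mavroeidis (2021). Its geometric form carries over to larger and to nonlinear models.

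All admissible values of $\varphi$ lie within less than a right angle of each other. A nontrivial rotation by less than a right angle keeps two shocks independent only if they are Gaussian. So independence picks out a single value of $\varphi$, and of $\lambda$, in every other case.

\section{SVAR with an occasionally binding constraint}\label{s:svar}

Let $Z_t=(Y_{1t}',Y_{2t}^*)'\in\R^k$, $k\ge2$, where the scalar $Y_{2t}^*$ is the shadow rate. The bound is normalized to zero, and we observe
\[
Y_t=\Pi(Z_t):=(Y_{1t}',\max(Y_{2t}^*,0))'.
\]
Write $e$ for the last column of $I_k$ and $H=\{z:e'z>0\}$ for the region above the bound. The model is
\begin{equation}\label{eq:model}
f(Z_t)=g(Z_{t-1},\dots,Z_{t-p})+\varepsilon_t,\qquad p\ge1.
\end{equation}
Here $f$ is a homeomorphism of $\R^k$ with $f(0)=0$, so the solution is unique, and $g$ is continuous. The shocks $\varepsilon_t=(\varepsilon_{1t}',\varepsilon_{2t})'$ are i.i.d.\ over time and independent of the initial values. They have mean zero, identity covariance and an unknown density $\varrho>0$. The last equation is the policy rule, and $\varepsilon_{2t}$ is the policy shock. I call $(f,g,\varrho)$ a \emph{structure}, and mark a second structure with a dagger.

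Let the model run from date $-p$. Two structures are \emph{observationally equivalent} if, for some distributions of their initial values, they give the same distribution of $(Y_{-p},\dots,Y_p)$. Thus I use only $2p+1$ consecutive observations, and I do not assume stationarity.

Two changes to a structure can never be detected. One is to rotate the shocks. The other is a \emph{relabelling} of the shadow rate, by which I mean a homeomorphism $R$ of $\R^k$ with $\Pi\circ R=\Pi$. A relabelling changes only the negative values of the shadow rate. Suppose that, for an orthogonal matrix $Q$ and a relabelling $R$,
\begin{equation}\label{eq:equiv}
f^\dagger(Rz)=Qf(z),\qquad g^\dagger(Rz_1,\dots,Rz_p)=Qg(z_1,\dots,z_p),\qquad \varepsilon_t^\dagger\sim Q\varepsilon_t,
\end{equation}
at all arguments. Then $RZ_t$ solves the second model, so the whole observed process is the same in both. The next two subsections show that nothing else escapes detection.

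\subsection{Identification of reduced-form parameters}

The CKSVAR with an intercept is the special case
\[
\Ab Y_t+a^*S_t=B_0+BX_t+\sum_{j=1}^pB_j^*S_{t-j}+\varepsilon_t,
\]
where $S_t=\min(Y_{2t}^*,0)$ and $X_t=(Y_{t-1}',\dots,Y_{t-p}')'$. Let $A^*$ be $\Ab$ with its last column replaced by $a^*$. The solution is unique if and only if $\det\Ab\det A^*>0$. With $\kappa=\det\Ab/\det A^*$ and $s_t=S_t/\kappa$, it is
\begin{equation}\label{eq:rf}
Y_t=\Cb X_t+\sum_{j=0}^pc_js_{t-j}+u_t,\qquad
s_t=\min\Big(\Cb_2X_t+\sum_{j=1}^pe'c_js_{t-j}+e'u_t,\,0\Big);
\end{equation}
see Mavroeidis (2021, Propositions 1 and 2). Here $\Cb=\Ab^{-1}B$ has last row $\Cb_2$, and
\[
c_0=-\kappa\Ab^{-1}a^*=-(\bt',1)',\qquad c_j=\kappa\Ab^{-1}B_j^*\quad(j\ge1).
\]
The error $u_t=\Ab^{-1}(B_0+\varepsilon_t)$ includes the intercept. It has distribution $F$ and covariance $\Omega=(\Ab'\Ab)^{-1}$. The reduced form consists of $\Cb$, the kink $\bt$, the coefficients $c_1,\dots,c_p$ on the latent lags, and $F$.

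The rank condition that I need for $F$ is
\begin{equation}\label{eq:rank}
\sup_{x\in H^p}\Cb_2x=\infty .
\end{equation}
It holds if and only if $\Cb_2$ has a nonzero coefficient on some lag of $Y_{1t}$ or a positive coefficient on some lag of $Y_{2t}$. Otherwise the supremum is zero.

\begin{proposition}\label{p:rf}
Consider two observationally equivalent CKSVARs.
\begin{enumerate}
\item[(i)] $\Cb^\dagger=\Cb$.
\item[(ii)] If $\Cb_2\ne0$, then $\bt^\dagger=\bt$ and $c_j^\dagger=c_j$ for $j=1,\dots,p$.
\item[(iii)] If \eqref{eq:rank} holds, or if both shock densities are real analytic, then the two reduced forms coincide and \eqref{eq:equiv} holds.
\end{enumerate}
Conversely, in the class of all CKSVARs:
\begin{enumerate}
\item[(iv)] If $\Cb_2=0$ and $e'c_j=0$ for all $j\ge1$, the identified set for $\bt$ is $\R^{k-1}$. If \eqref{eq:rank} fails and $c_j=0$ for all $j\ge1$, then $\Omega$ is not identified.
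\end{enumerate}
\end{proposition}

\textit{Remarks} 1. Apart from the analytic case of (iii), the density need not be continuous or symmetric, and the shocks may be contemporaneously dependent. Part (ii) compares any two histories with different values of $\Cb_2X_t$, however close. Only the recovery of $F$ uses extreme histories.

2. Gaussian densities are analytic. Hence the Gaussian reduced form is globally identified at every parameter value. Mavroeidis (2021) obtains generic identification, provided that certain filtered regressors are not collinear.

3. In the kinked SVAR, which has no latent lags, the conditions are exact: $\bt$ is identified if and only if $\Cb_2\ne0$, and the whole reduced form is identified if and only if \eqref{eq:rank} holds. I do not settle whether $\bt$ is identified under arbitrary densities when the shadow rate depends on latent lags and on no observed lag.

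\subsection{Identification without linearity}

Now let $f$ and $g$ be unknown. Call a structure \emph{regular} if $\varrho$ is Lipschitz and $g(H^p)=\R^k$. Call it \emph{additive} if $g(z_1,\dots,z_p)=\sum_jg_j(z_j)$. For $p\ge2$, a CKSVAR with generic lag coefficients and a Lipschitz density has both properties. I use two conditions on the true structure.

\medskip\noindent\textbf{Condition C} (completeness). If $h:\R^k\to\R$ is bounded and continuous, and $Eh(\mu+\varepsilon_t)=0$ for all $\mu$ in a nonempty open set, then $h=0$.

\medskip\noindent\textbf{Condition L} (last lag). For all $z_1,\dots,z_{p-1}$, the set $g(z_1,\dots,z_{p-1},H)$ has nonempty interior.

\begin{proposition}\label{p:np}
Let two structures be regular, and let the first satisfy Condition C. Suppose that either both are additive or the first satisfies Condition L. Then they are observationally equivalent if and only if \eqref{eq:equiv} holds for some orthogonal matrix $Q$ and some relabelling $R$.
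\end{proposition}

\textit{Remarks} 1. With fully observed data, Duffy and Mavroeidis (2026, Theorem 2.2) obtain \eqref{eq:equiv} with $R$ equal to the identity. Proposition \ref{p:np} says that censoring costs exactly the units of the shadow rate. Its effects at all lags are otherwise identified, although it is never seen below the bound. The two sets of regularity conditions are not nested. I need only continuity of $f$ and $g$, where they assume local Lipschitz and rank conditions. They need neither completeness nor a globally Lipschitz density, and they require only the true $g$ to be onto.

2. Condition C holds if the characteristic function of $\varepsilon_t$ has no real zeros and, for some $\epsilon>0$, $\varrho$ has a holomorphic extension to $\{x+iy:|y|<\epsilon\}$ with $\sup_{|y|<\epsilon}|\varrho(x+iy)|$ integrable in $x$. Indeed, $Eh(\mu+\varepsilon_t)$ is then real analytic in $\mu$, so it vanishes everywhere. By Wiener's Tauberian theorem, the translates of an integrable function whose Fourier transform has no zeros span a dense subspace of $L^1$, so $h=0$ (compare Mattner, 1993). Gaussian shocks, multivariate Student $t$ shocks and independent Student $t$ shocks all qualify.

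3. Neither condition can be dropped in the general class. Appendix \ref{a:ex} gives two regular structures for which the conclusion fails. One satisfies C but not L, and the other satisfies L but not C. Both are CKSVARs that satisfy \eqref{eq:rank}, so they are identified within the linear class. In the additive class Condition L is not needed, and $p$ may exceed the true lag order.

\subsection{Identification of structural parameters}

From now on, fix any class of structures in which Proposition \ref{p:rf}(iii) or Proposition \ref{p:np} applies to the true structure. That is, take all CKSVARs, all CKSVARs with analytic (or Gaussian) densities, all regular structures, or all regular additive structures, under the corresponding conditions. Each of these classes is closed under rotations.

Fix a point $z$ on the bound, so that $e'z=0$. Suppose that $y\mapsto f(z+ye)$ has right and left derivatives at zero,
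\[
\ab=(\Ab_{12}',\Ab_{22})'\qquad\text{and}\qquad a^*=(A_{12}^{*\prime},A_{22}^*)'.
\]
In a CKSVAR these are the last columns of $\Ab$ and $A^*$. I maintain the restriction of Mavroeidis (2021), with the sign of the policy shock normalized:
\begin{equation}\label{eq:eff}
\Ab_{22}>0,\qquad A_{22}^*>0,\qquad \frac{A_{12}^*}{A_{22}^*}=\xi\,\frac{\Ab_{12}}{\Ab_{22}}\quad\text{for some }\xi\in[0,1].
\end{equation}
In his notation $\xi=\lambda\zeta$, where $A_{12}^*=\lambda\Ab_{12}$ and $\zeta=\Ab_{22}/A_{22}^*$. So $\xi$ is the relative efficacy of unconventional policy when the policy rule is the same in both regimes. In a nonlinear model, \eqref{eq:eff} restricts $f$ at one point only.

Under \eqref{eq:equiv}, the policy shock of the second structure is $q'\varepsilon_t$, where $q=Q'e$. Let $\mathcal Q$ be the set of vectors $q$ that arise from observationally equivalent structures satisfying the maintained restrictions. This is the sharp identified set for the policy shock. If $\mathcal Q=\{e\}$, all these structures generate the same joint process $(Y_t,\varepsilon_{2t})$, from initial states matched by $R$. The impulse responses to the policy shock are then point identified at all horizons, including along paths that visit the bound.

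Let $\theta$ be the angle between $\ab$ and $a^*$. It is positive if and only if $\xi<1$ and $\Ab_{12}\ne0$, that is, if and only if the bound creates a kink.

\begin{proposition}\label{p:set}
Under \eqref{eq:eff}, $\theta$ is identified, and the following hold.
\begin{enumerate}
\item[(i)] If $\xi=0$ is also maintained, then $\mathcal Q=\{e\}$.
\item[(ii)] If $\theta=0$, then $\mathcal Q$ consists of all unit vectors $q$ with $q'\ab>0$. If $\theta>0$, then $\theta<\pi/2$ and $\mathcal Q$ is the arc
\begin{equation}\label{eq:arc}
q(\varphi)=\frac{\sin(\varphi+\theta)}{\sin\theta}\frac{a^*}{|a^*|}-\frac{\sin\varphi}{\sin\theta}\frac{\ab}{|\ab|},\qquad 0\le\varphi<\frac\pi2-\theta .
\end{equation}
The efficacy at $q(\varphi)$ is $\tan\varphi/\tan(\varphi+\theta)$, and the sharp identified set for $\xi$ is
\begin{equation}\label{eq:xi}
\Big[0,\ \frac{1-\sin\theta}{1+\sin\theta}\Big].
\end{equation}
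\item[(iii)] In a CKSVAR, $\theta>0$ if and only if $\bt\ne0$. In that case, with $\gamma_0=\Omega_{21}\Omega_{11}^{-1}$,
\begin{equation}\label{eq:theta}
\tan\theta=\frac{\big\{(\Omega_{22}-\gamma_0\Omega_{12})\,\bt'\Omega_{11}^{-1}\bt\big\}^{1/2}}{1-\gamma_0\bt}.
\end{equation}
Along the arc, the impact of the policy shock on $u_t$ is a positive multiple of $(\bt',\tau)'$, where $\tau$ runs once through $(\gamma_0\bt,1]$. The sharp identified set for $\bb=-A_{11}^{-1}\Ab_{12}$, the effect of the interest rate on $Y_{1t}$, is therefore
\begin{equation}\label{eq:beta}
\{\bt/\tau:\ \gamma_0\bt<\tau\le1,\ \tau\ne0\}.
\end{equation}
Here $A_{11}$ is the upper left block of $\Ab$, which is singular exactly when $\tau=0$.
\end{enumerate}
\end{proposition}

\textit{Remarks} 1. Part (i) extends the point identification result of Mavroeidis (2021, Proposition 3) to unknown shock densities and to nonlinear models. The policy shock need only be uncorrelated with the other shocks.

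2. By \eqref{eq:beta}, the relative impact effects of policy on the elements of $Y_{1t}$ are point identified even when $\xi$ is unknown. The sign restriction that a contractionary shock raises the interest rate is $\tau>0$. It shrinks the identified set if and only if $\gamma_0\bt<0$.

3. The set \eqref{eq:beta} also tightens the analytical bounds stated by Mavroeidis (2021) for $k=2$. Those leave $\bb$ unrestricted when $\gamma_0\bt<0$. In fact every value strictly between $1/\gamma_0$ and $\bt$ is excluded, and this includes zero.

\medskip
The last result shows when the arc shrinks to a point. Let $\mathcal P$ be the plane spanned by $\ab$ and $a^*$.

\begin{proposition}\label{p:point}
Suppose that \eqref{eq:eff} holds, that $\xi$ is unknown, and that $\theta>0$.
\begin{enumerate}
\item[(i)] Maintain also that $\varepsilon_{2t}$ is independent of $\varepsilon_{1t}$. If the projection of $\varepsilon_t$ on $\mathcal P$ is Gaussian and independent of its projection on $\mathcal P^\perp$, then $\mathcal Q$ is the whole arc \eqref{eq:arc}. In every other case, $\mathcal Q=\{e\}$ and $\xi$ is point identified. In particular, this is so if either $\varepsilon_{2t}$ or $\Ab_{12}'\varepsilon_{1t}$ is non-Gaussian.
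\item[(ii)] Maintain instead that \eqref{eq:eff} also holds at a second point of the bound, possibly with another $\xi$. If $\theta>0$ at both points and the two vectors $\Ab_{12}$ are not parallel, then $\mathcal Q=\{e\}$ and both values of $\xi$ are point identified.
\end{enumerate}
\end{proposition}

\textit{Remarks} 1. Part (i) allows any dependence among the elements of $\varepsilon_{1t}$, and all of them may be Gaussian. No labelling problem remains. Another independent component would be orthogonal to the policy shock, and the arc is shorter than a right angle.

2. Part (ii) requires $k\ge3$ and applies to Gaussian shocks too. It shows that state dependence in the transmission of policy can itself deliver point identification.

3. Only the product $\xi=\lambda\zeta$ is identified. Rescaling the shadow rate is a relabelling, and it changes $\lambda$ and $\zeta$ in inverse proportion. No assumption on the distribution of the shocks can separate them.

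\section{Application}\label{s:app}

Proposition \ref{p:set} explains three numerical findings in Mavroeidis (2021, Section 4), who fits a Gaussian CKSVAR to US inflation, unemployment and the federal funds rate. I do not re-estimate that model, and I ignore sampling error.

First, his upper bound on $\xi$ is $0.506$. By \eqref{eq:xi}, this means $\sin\theta=0.494/1.506$, so $\theta$ is about $19^\circ$ and the identified set is an arc of about $71^\circ$. Second, he generally finds two structural solutions for each admissible $\xi>0$. They are $q(\varphi)$ and $q(\pi/2-\theta-\varphi)$, which have the same efficacy. Third, his identified set contains negative impact responses of the funds rate. By part (iii), this happens exactly when $\gamma_0\bt<0$.

Proposition \ref{p:point} shows that the width of this set depends on the Gaussian specification. If the policy shock is independent of the other shocks and has fat tails, the population identified set is a point.

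\section{Conclusion}\label{s:con}

The ZLB identifies the effects of monetary policy without Gaussian shocks. Under support and completeness conditions, it also does so without linear equations. When unconventional policy is partly effective, a single angle determines the sharp bound on its efficacy. An independent non-Gaussian policy shock then gives point identification.

These are population results for i.i.d.\ shocks. They do not cover stochastic volatility, and identification may be weak when the bound is rarely reached or the shocks are nearly Gaussian. Equation \eqref{eq:wald} suggests estimators that need no filtering of the shadow rate, but I have not studied their properties.

\appendix
\section{Proofs}

\begin{lemma}\label{l:cond}
If two structures are observationally equivalent, then for every $x\in H^p$ they give the same distribution of $(Y_0,\dots,Y_p)$ when started from $(Z_{-1},\dots,Z_{-p})=x$.
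\end{lemma}

\begin{proof}
On the event $X_0\in H^p$, the state $(Z_{-1},\dots,Z_{-p})$ equals the observed vector $X_0$. By the Markov property, the expectation of a bounded continuous function of $(Y_0,\dots,Y_p)$, started from $x$, is the same in both structures for almost every $x\in H^p$ under the distribution of $X_0$. That distribution gives positive mass to every nonempty open subset of $H^p$, because $\varrho>0$ and $f$ is a homeomorphism. Both expectations are continuous in $x$ by bounded convergence, so they agree on all of $H^p$.
\end{proof}

\subsection{Proof of Proposition \ref{p:rf}}

\textit{Part (i).} Started from $x\in H^p$, we have $\Pr(Y_0\in G)=F(G-\Cb x)$ for Borel $G\subset H$. Put $D=\Cb-\Cb^\dagger$. By Lemma \ref{l:cond},
\begin{equation}\label{eq:half}
F(G)=F^\dagger(G+Dx)\qquad\text{for all Borel }G\subset H-\Cb x .
\end{equation}
If $D\ne0$, choose $x,\hat x\in H^p$ such that $\eta=D(\hat x-x)\ne0$ and $e'\eta\ge0$. The half-space $(H-\Cb x)\cap(H-\Cb\hat x)$ is mapped into itself by adding $\eta$. For $G$ in this half-space,
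\[
F(G)=F^\dagger(G+D\hat x)=F^\dagger(G+\eta+Dx)=F(G+\eta).
\]
A small ball then has infinitely many disjoint translates with the same positive probability, which is impossible. So $D=0$.

\medskip
\textit{Part (ii).} I show that $c_j=c_j^\dagger$ for $j=0,\dots,p$ if either $\Cb_2\ne0$ or $F=F^\dagger$. Suppose not, and let $j$ be the first index at which they differ. Stack $c=(c_0,\dots,c_j)$. For $x\in H^p$, define
\[
s(x)=\min(\Cb_2x+e'u_0,0),\qquad V(x)=(V_0(x),\dots,V_j(x))=(u_0,\dots,u_j)+s(x)c,
\]
and define $c^\dagger$ and $V^\dagger(x)$ likewise.

\textit{Step 1: what is observed.} For $v=(v_0,\dots,v_j)$, generate $y_t=\Cb(y_{t-1}',\dots,y_{t-p}')'+v_t$, $t=0,\dots,j$, from the initial lags $x$. Let $O(x)$ be the set of $v$ for which $y_1,\dots,y_j\in H$. If $j=0$, then $O(x)=\R^k$. By part (i), this set is the same in both structures.

Start \eqref{eq:rf} from $x$, and consider the residuals $(Y_t-\Cb X_t)_{t=0}^j$. If they lie in $O(x)$, then $s_1=\dots=s_j=0$, so they equal $V(x)$. Conversely, if $V(x)\in O(x)$, induction on $t$ in \eqref{eq:rf} gives $s_t=0$ for $t=1,\dots,j$, so again the residuals equal $V(x)$. The residuals are the same function of the data in both structures. Lemma \ref{l:cond} therefore gives
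\begin{equation}\label{eq:obs}
\Pr\{V(x)\in G\}=\Pr\{V^\dagger(x)\in G\}\qquad\text{for all Borel }G\subset O(x).
\end{equation}

\textit{Step 2: comparing two histories.} I claim that there are $x^h,x^\ell\in H^p$, a constant $K\ge0$ and a random variable $r\le0$ with two properties. First, $r$ is a function of $u_0$ and is negative exactly when $s(x^\ell)<0$. Second,
\begin{equation}\label{eq:key}
\Pr\{V(x^\ell)\in G\}=\Pr\{V(x^\ell)+r(c^\dagger-c)\in G\}
\end{equation}
for every Borel set $G$ such that $G+\{v:|v|\le K\}\subset O(x^h)\cap O(x^\ell)$.

If $F=F^\dagger$, take any $x^h=x^\ell$, $K=0$ and $r=s(x^\ell)$. Then $V^\dagger(x^\ell)$ is distributed as $V(x^\ell)+r(c^\dagger-c)$, and \eqref{eq:key} follows from \eqref{eq:obs}.

If $\Cb_2\ne0$, choose the histories so that $\Delta=\Cb_2(x^h-x^\ell)>0$. Put $K=\Delta|c^\dagger|$ and $r=s(x^\ell)-s(x^h)$, which has the first property. Define
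\[
m(v)=\max\{\min(\Cb_2x^\ell+e'v_0,0),-\Delta\}\in[-\Delta,0].
\]
Let $y=\Cb_2x^h+e'u_0$. Since $e'c_0=-1$, we have $\Cb_2x^\ell+e'V_0(x^h)=\max(y,0)-\Delta$. So \eqref{eq:recensor} gives $r=m(V(x^h))$, and
\[
V(x^\ell)=V(x^h)+m(V(x^h))\,c .
\]
The same identity holds for the second structure, with the same function $m$. The set $\{v:v+m(v)c^\dagger\in G\}$ lies in $O(x^h)$ by the choice of $K$. Applying \eqref{eq:obs} first at $x^\ell$ and then at $x^h$,
\begin{align*}
\Pr\{V(x^\ell)\in G\}&=\Pr\{V^\dagger(x^h)+m(V^\dagger(x^h))\,c^\dagger\in G\}\\
&=\Pr\{V(x^h)+rc^\dagger\in G\}.
\end{align*}
This is \eqref{eq:key}.

\textit{Step 3: contradiction.} Write $V=V(x^\ell)$. If $j=0$, then \eqref{eq:key} holds for every $G$. With $\eta=c_0^\dagger-c_0$, it gives $E\arctan(\eta'V)=E\arctan(\eta'V+r|\eta|^2)$. This is false, because $r\le0$ and $\Pr(r<0)>0$.

If $j\ge1$, let $\eta=\pm(c_j^\dagger-c_j)$, with the sign chosen so that $e'\eta\ge0$. Let $G_t$ be the open unit ball centred at $M_te$, where $M_0=-\Cb_2x^\ell$. Put
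\[
\Gamma=G_j+[0,\infty)\eta,\qquad G=G_0\times\dots\times G_{j-1}\times\Gamma .
\]
In the definition of $O(x)$, $e'y_t$ equals $e'v_t$ plus a linear function of $x,v_0,\dots,v_{t-1}$. The balls are bounded and $e'\eta\ge0$. So we can choose $M_1,\dots,M_j$ successively, large enough for \eqref{eq:key} to apply to $G$.

The two vectors in \eqref{eq:key} differ only in their last block. Given $u_0$, the blocks $V_1,\dots,V_j$ are independent and have positive densities. The difference between the two sides of \eqref{eq:key} is therefore
\begin{equation}\label{eq:diff}
E\Big[1_{\{V_0\in G_0\}}\prod_{t=1}^{j-1}\Pr(V_t\in G_t\mid u_0)\,\big\{\Pr(V_j\pm r\eta\in\Gamma\mid u_0)-\Pr(V_j\in\Gamma\mid u_0)\big\}\Big].
\end{equation}
The sets $\Gamma-a\eta$ increase with $a\in\R$, and the difference of any two of them contains a ball. So the term in braces is zero when $r=0$ and has one fixed strict sign when $r<0$. Finally, $V_0$ is continuous in $u_0$ and equals $M_0e$ at $u_0=M_0e$. Hence $V_0\in G_0$ and $r<0$ for all $u_0$ near $M_0e$ with $e'u_0<M_0$. This event has positive probability, so \eqref{eq:diff} is nonzero, a contradiction.

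\medskip
\textit{Part (iii).} By \eqref{eq:half} with $D=0$, $F$ and $F^\dagger$ agree on $H-\Cb x$ for every $x\in H^p$. Under \eqref{eq:rank}, these half-spaces exhaust $\R^k$. Analytic densities that agree on one half-space agree everywhere. In either case $F=F^\dagger$, and the proof of part (ii) gives $c_j=c_j^\dagger$ for all $j$.

Since $\Omega=\Omega^\dagger$, the matrix $Q=\Ab^\dagger\Ab^{-1}$ is orthogonal. Equality of the reduced forms gives
\[
B_0^\dagger=QB_0,\quad B^\dagger=QB,\quad \kappa^\dagger a^{*\dagger}=\kappa Qa^*,\quad \kappa^\dagger B_j^{*\dagger}=\kappa QB_j^*,\quad \varepsilon_t^\dagger\sim Q\varepsilon_t .
\]
This is \eqref{eq:equiv}, where $R$ multiplies negative shadow rates by $\kappa^\dagger/\kappa$.

\medskip
\textit{Part (iv).} Any system \eqref{eq:rf} with $e'c_0=-1$, whose errors have a positive density and finite variance, is the reduced form of a CKSVAR: take $\Ab=\Omega^{-1/2}$ and $a^*=-\Ab c_0$.

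In the first case, $s_t=\min(e'u_t,0)$. Given any $\bt^\dagger$, replace $c_0$ by $c_0^\dagger$ and $u_t$ by $u_t^\dagger=u_t+(c_0-c_0^\dagger)\min(e'u_t,0)$. This leaves $s_t$ and $Y_t$ unchanged.

In the second case, $\Cb_2X_t\le0$ always. For $M>0$, replace $u_t$ by $u_t^\dagger=u_t-Mc_0\min(e'u_t,0)$. Then $s_t^\dagger=s_t+M\min(e'u_t,0)$, so $Y_t$ is unchanged, while $var(e'u_t^\dagger)\to\infty$ as $M\to\infty$.

In both cases $u_t\mapsto u_t^\dagger$ is a piecewise linear bijection. So the new errors are i.i.d., with a positive density and finite variance. \qed

\subsection{Proof of Proposition \ref{p:np}}

I use the theorem of Mankiewicz (1972): an isometry from a connected open subset of a real normed space onto an open subset of another is the restriction of an affine isometry between the two spaces. I also need two lemmas.

\begin{lemma}\label{l:shift}
Let $\varrho$ satisfy Condition C. If $\varrho(\cdot-\mu)=\varrho(\cdot-\hat\mu)$ on a nonempty open set, then $\mu=\hat\mu$.
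\end{lemma}

\begin{proof}
Take a continuous $\phi\ne0$ with compact support in that set, and put $h=\phi(\cdot+\mu)-\phi(\cdot+\hat\mu)$. For all small $v$,
\[
Eh(v+\varepsilon_t)=\int\phi(v+w)\{\varrho(w-\mu)-\varrho(w-\hat\mu)\}\,dw=0 .
\]
So $h=0$. A nonzero function with compact support has no nonzero period, so $\mu=\hat\mu$.
\end{proof}

\begin{lemma}\label{l:norm}
Let $\varrho$ be a Lipschitz density, and let $\delta(v)=\sup_u|\varrho(u+v)-\varrho(u)|$. There is a norm $N$ on $\R^k$ such that $\delta(v)/N(v)\to1$ as $v\to0$.
\end{lemma}

\begin{proof}
The function $\delta$ is symmetric and subadditive, and $\delta(v)\le L|v|$, where $L$ is the Lipschitz constant. It is positive for $v\ne0$, because a density is not periodic. For $0<b<a$, subadditivity gives $\delta(av)\le(a/b)\delta(bv)+Lb|v|$. Hence $\delta(av)/a\le\liminf_{b\downarrow0}\delta(bv)/b$, and so
\[
N(v):=\lim_{b\downarrow0}\delta(bv)/b=\sup_{a>0}\delta(av)/a
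\]
exists. It is symmetric, subadditive and positively homogeneous, and $\delta(v)\le N(v)\le L|v|$. So it is a norm. The functions $v\mapsto\delta(bv)/b$ are all $L$-Lipschitz. They therefore converge uniformly on the unit sphere, which proves the claim.
\end{proof}

Sufficiency of \eqref{eq:equiv} was shown in Section \ref{s:svar}. For necessity, let the structures be observationally equivalent. Put $U=f(H)$, which is open and connected, and $T=f^\dagger\circ f^{-1}$.

\textit{Step 1: $T$ is linear on $U$.} Let $\nu(G)$ be the Lebesgue measure of $T(G)$. By Lemma \ref{l:cond}, for $x\in H^p$ and Borel $G\subset U$,
\[
\int_G\varrho(w-g(x))\,dw=\int_G\varrho^\dagger(Tw-g^\dagger(x))\,\nu(dw).
\]
So on $U$ the measure $\nu$ has the positive continuous density $\varrho(w-g(x))/\varrho^\dagger(Tw-g^\dagger(x))$. A continuous density is unique, so this ratio does not depend on $x$. Calling it $J(w)$,
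\begin{equation}\label{eq:dens}
\varrho(w-g(x))=J(w)\,\varrho^\dagger(Tw-g^\dagger(x)),\qquad w\in U,\ x\in H^p .
\end{equation}
Lipschitz densities are bounded, and $g$ and $g^\dagger$ map $H^p$ onto $\R^k$. Taking suprema over $x$ shows that $J=\sup\varrho/\sup\varrho^\dagger$ is constant. (A maximum of the density plays a similar role in Berry and Haile, 2018, and Duffy and Mavroeidis, 2026.)

Now subtract \eqref{eq:dens} at two points $w,\hat w\in U$, and take the supremum of the absolute difference over $x$. This gives
\[
\delta(\hat w-w)=J\,\delta^\dagger(T\hat w-Tw).
\]
By Lemma \ref{l:norm} and continuity of $T$, for every $w\in U$,
\[
\frac{J\,N^\dagger(T\hat w-Tw)}{N(\hat w-w)}\to1\qquad\text{as }\hat w\to w .
\]
Give the domain of $T$ the norm $N$ and its range the norm $JN^\dagger$. The mean value inequality along segments shows that $T$ is $1$-Lipschitz on every ball in $U$. By the same argument, $T^{-1}$ is $1$-Lipschitz on every ball in $T(U)$. Each $w\in U$ is the centre of a ball whose image lies in a ball in $T(U)$. On this ball, $T$ is an isometry onto an open set, so it is affine by Mankiewicz's theorem. Since $U$ is connected, $T$ is affine on all of $U$. The origin is in the closure of $U$, and $T(0)=0$. Hence $Tw=Qw$ on $U$ for an invertible matrix $Q$, and $J=|\det Q|$.

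\textit{Step 2: $Q$ is orthogonal.} Let $g^\circ=Q^{-1}g^\dagger$, and let $\varrho^\circ$ be the density of $Q^{-1}\varepsilon_t^\dagger$. With $D=g-g^\circ$, equation \eqref{eq:dens} becomes
\[
\varrho^\circ(v)=\varrho(v-D(x))\qquad\text{for }v\in U-g^\circ(x),\ x\in H^p .
\]
For $\hat x$ close to $x$, the open sets $U-g^\circ(x)$ and $U-g^\circ(\hat x)$ intersect. Lemma \ref{l:shift} then gives $D(\hat x)=D(x)$. So $D$ is constant on the connected set $H^p$. Since $g^\circ(H^p)=\R^k$, we get $\varrho^\circ=\varrho(\cdot-D)$ everywhere. Both densities have mean zero, so $D=0$. Thus $\varepsilon_t^\dagger\sim Q\varepsilon_t$, and the identity covariances give $QQ'=I_k$.

After rotating the second structure by $Q'$, we may assume that $\varrho^\dagger=\varrho$ and that $g^\dagger=g$ on $H^p$.

\textit{Step 3: the contemporaneous equations at the bound.} For a bounded continuous $\phi$, let $h=\phi\circ\Pi\circ f^{-1}-\phi\circ\Pi\circ(f^\dagger)^{-1}$. Lemma \ref{l:cond} gives $Eh(g(x)+\varepsilon_0)=0$ for all $x\in H^p$. By Condition C, $h=0$. As $\phi$ is arbitrary, $\Pi\circ f^{-1}=\Pi\circ(f^\dagger)^{-1}$. So $R=(f^\dagger)^{-1}\circ f$ is a relabelling, and $f^\dagger\circ R=f$.

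Replace the second structure by $(f,\,g^\dagger(R\,\cdot,\dots,R\,\cdot),\,\varrho)$. This preserves observational equivalence and additivity. It does not change $g^\dagger$ on $H^p$, because $R$ is the identity on $H$. We may thus assume also that $f^\dagger=f$. It remains to show that $g^\dagger=g$ everywhere.

\textit{Step 4: latent lags under Condition L.} Let $\mathcal E_j=(\R^k)^j\times H^{p-j}$, the set of states in which only the $j$ most recent lags may be at the bound. These sets increase with $j$. The transition operator of the first structure,
\[
(P\psi)(z_1,\dots,z_p)=E\,\psi\big(f^{-1}(g(z_1,\dots,z_p)+\varepsilon_0),z_1,\dots,z_{p-1}\big),
\]
preserves bounded continuous functions. For such $\psi$ and $i<p$,
\begin{equation}\label{eq:peel}
P\psi=0\text{ on }\mathcal E_i\quad\Longrightarrow\quad\psi=0\text{ on }\mathcal E_{i+1}.
\end{equation}
To see this, fix $z_1,\dots,z_{p-1}$ and vary $z_p$ over $H$. By Condition L, $g$ then covers an open set, and Condition C gives $\psi(\cdot,z_1,\dots,z_{p-1})=0$.

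We know that $g=g^\dagger$ on $\mathcal E_0$. Suppose that this holds on $\mathcal E_{j-1}$, where $1\le j\le p$. Then, started from any $x\in H^p$, the two structures give the same distribution of $(Z_0,\dots,Z_{j-1})$. For a bounded continuous $\phi$ and $\mathbf z\in\R^{kp}$, put
\[
h(\mathbf z)=E\phi\big(\Pi f^{-1}(g(\mathbf z)+\varepsilon_0)\big)-E\phi\big(\Pi f^{-1}(g^\dagger(\mathbf z)+\varepsilon_0)\big).
\]
The difference between the two expectations of $\phi(Y_j)$ is $P^jh(x)$. By Lemma \ref{l:cond}, $P^jh=0$ on $\mathcal E_0$. Applying \eqref{eq:peel} $j$ times gives $h=0$ on $\mathcal E_j$. As $\phi$ is arbitrary, $\varrho(\cdot-g(\mathbf z))=\varrho(\cdot-g^\dagger(\mathbf z))$ on $U$ for every $\mathbf z\in\mathcal E_j$. By Lemma \ref{l:shift}, $g=g^\dagger$ on $\mathcal E_j$. The induction ends at $\mathcal E_p=\R^{kp}$.

\textit{Step 5: latent lags in additive structures.} Since $g=g^\dagger$ on $H^p$, we can move constants between the summands so that $g_i=g_i^\dagger$ on $H$ for every $i$. There is a point $x_0\in H^p$ such that the image under $g$ of every neighbourhood of $x_0$ has nonempty interior. Otherwise $\R^k=g(H^p)$ would be a countable union of nowhere dense compact sets, contrary to Baire's theorem.

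Let $1\le j\le p$, and suppose that $g_i=g_i^\dagger$ everywhere for $i<j$. For $x=(y_{-1},\dots,y_{-p})\in H^p$ and $y=(y_1,\dots,y_j)$, define
\[
v_t=f(y_t)-\sum_{i\ne t}g_i(y_{t-i}),\qquad t=1,\dots,j .
\]
This triangular system has a unique solution $y(x,v)$, which is continuous in $(x,v)$. Started from $x$, the vector $(f(Y_1),\dots,f(Y_j))$ has a continuous density on $U^j$. Its value at $(f(y_1),\dots,f(y_j))$ is
\[
E\prod_{t=1}^j\varrho\big(v_t-g_t(Z_0)\big),\qquad Z_0=f^{-1}(g(x)+\varepsilon_0).
\]
The second structure gives the same expression with $g_j^\dagger$ in the last factor. By Lemma \ref{l:cond} and continuity, the two are equal whenever $y\in H^j$.

Fix $v$ in the nonempty open set $\mathcal V=\{v:y(x_0,v)\in H^j\}$. Then $y(x,v)\in H^j$ for all $x$ near $x_0$. So the bounded continuous function $h$ defined by
\[
h(f(z))=\prod_{t<j}\varrho(v_t-g_t(z))\,\big\{\varrho(v_j-g_j(z))-\varrho(v_j-g_j^\dagger(z))\big\}
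\]
satisfies $Eh(\mu+\varepsilon_0)=0$ on a nonempty open set of $\mu$. By Condition C, $h=0$. Since $\varrho>0$, the term in braces vanishes for every $z$ and every $v\in\mathcal V$. Lemma \ref{l:shift} gives $g_j=g_j^\dagger$, which completes the induction. \qed

\subsection{Proof of Proposition \ref{p:set}}

Let a second structure satisfy \eqref{eq:equiv} and \eqref{eq:eff}. The relabelling fixes $z+ye$ for $y\ge0$, so $\ab^\dagger=Q\ab$. For $y<0$, it maps $z+ye$ to $z+\hat ye$ with $\hat y<0$, and $\hat y\to0$ as $y\to0$. Hence $f^\dagger(z+\hat ye)-f^\dagger(z)=Q\{f(z+ye)-f(z)\}$. Normalizing both sides to unit length and letting $y\uparrow0$ shows that $a^{*\dagger}$ is a positive multiple of $Qa^*$. So $\theta^\dagger=\theta$.

It follows that \eqref{eq:eff} for the second structure, with efficacy $\xi^\dagger\in[0,1]$, can be written as
\begin{equation}\label{eq:q}
q'\ab>0,\qquad q'a^*>0,\qquad \frac{a^*}{q'a^*}-q=\xi^\dagger\Big(\frac{\ab}{q'\ab}-q\Big).
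\end{equation}
Conversely, let a unit vector $q$ satisfy \eqref{eq:q}. Rotating the true structure by any orthogonal matrix with last row $q'$ gives an observationally equivalent structure in the class that satisfies \eqref{eq:eff}. So \eqref{eq:q} describes the sharp identified set for $(q,\xi^\dagger)$.

\textit{Part (i).} With $\xi^\dagger=0$, the only solution of \eqref{eq:q} is $q=a^*/|a^*|$. This equals $e$ when $\xi=0$.

\textit{Part (ii).} If $\theta=0$, every unit vector with $q'\ab>0$ solves \eqref{eq:q} with $\xi^\dagger=1$. Now let $\theta>0$. Then $\xi^\dagger<1$ and the vector in parentheses in \eqref{eq:q} is nonzero, since otherwise $\ab$ and $a^*$ would be parallel. That vector is orthogonal to $q$. Let $n$ be its direction. Then \eqref{eq:q} says exactly that
\[
\frac{a^*}{|a^*|}=q\cos\varphi+n\sin\varphi,\qquad \frac{\ab}{|\ab|}=q\cos\psi+n\sin\psi,\qquad \xi^\dagger=\frac{\tan\varphi}{\tan\psi},
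\]
for some $0\le\varphi<\psi<\pi/2$. Hence $\psi=\varphi+\theta$, and solving for $q$ gives \eqref{eq:arc}. Conversely, for each $\varphi$ in the stated range, these equations define an orthonormal pair $(q,n)$. The true structure is a solution, so $\theta<\pi/2$. Finally,
\[
\frac{\tan\varphi}{\tan(\varphi+\theta)}=\frac{\sin(2\varphi+\theta)-\sin\theta}{\sin(2\varphi+\theta)+\sin\theta},
\]
and $\sin(2\varphi+\theta)$ ranges over $[\sin\theta,1]$. This gives \eqref{eq:xi}.

\textit{Part (iii).} Let $d=(\bt',1)'$. Then $\ab=\Ab e$ and $\kappa a^*=\Ab d$, so $\theta>0$ if and only if $\bt\ne0$. Put $\omega=\Omega_{22}-\gamma_0\Omega_{12}$. Since $\Ab'\Ab=\Omega^{-1}$, partitioned inversion gives
\[
|\Ab e|^2=\frac1\omega,\qquad (\Ab e)'\Ab d=\frac{1-\gamma_0\bt}{\omega},\qquad |\Ab d|^2=\bt'\Omega_{11}^{-1}\bt+\frac{(1-\gamma_0\bt)^2}{\omega}.
\]
These imply \eqref{eq:theta}. In the second structure, the impact of the policy shock is $(Q\Ab)^{-1}e=\Ab^{-1}q$. By \eqref{eq:arc}, this is a positive multiple of $d-(1-\tau)e=(\bt',\tau)'$, where
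\[
1-\tau=\frac{|\Ab d|}{|\Ab e|}\,\frac{\sin\varphi}{\sin(\varphi+\theta)} .
\]
The right side is continuous and strictly increasing in $\varphi$. It starts at zero and tends to $\cos\theta\,|\Ab d|/|\Ab e|=1-\gamma_0\bt$. So $\tau$ runs once through $(\gamma_0\bt,1]$. By Cramer's rule, the last element of the impact vector is $\det A_{11}^\dagger/\det\Ab^\dagger$, so $A_{11}^\dagger$ is singular exactly when $\tau=0$. The first $k-1$ structural equations give $A_{11}^\dagger\bt+\Ab_{12}^\dagger\tau=0$. Hence $\bb^\dagger=\bt/\tau$ when $\tau\ne0$. \qed

\subsection{Proof of Proposition \ref{p:point}}

Since $\theta>0$, the plane $\mathcal P$ has the orthonormal basis $e$ and $n=(\Ab_{12}',0)'/|\Ab_{12}|$. By Proposition \ref{p:set}(ii), $q$ determines the efficacy, so it suffices to find $\mathcal Q$.

\textit{Part (i).} A point $q$ of the arc remains in $\mathcal Q$ if and only if $q'\varepsilon_t$ is independent of $(I_k-qq')\varepsilon_t$. Let $\eta_t=n'\varepsilon_t$, and let $w_t$ be the projection of $\varepsilon_t$ on $\mathcal P^\perp$. If $(\eta_t,\varepsilon_{2t})$ is Gaussian and independent of $w_t$, rotations within $\mathcal P$ preserve the distribution of $\varepsilon_t$. The whole arc then remains.

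Conversely, suppose that some $q\ne e$ remains. Both $q$ and $e$ lie on an arc shorter than $\pi/2$, so $q=e\cos\alpha+n\sin\alpha$ with $\sin\alpha\cos\alpha\ne0$. The variables $\varepsilon_{2t}$ and $\eta_t$ are independent, and so are
\[
\varepsilon_{2t}\cos\alpha+\eta_t\sin\alpha\qquad\text{and}\qquad-\varepsilon_{2t}\sin\alpha+\eta_t\cos\alpha .
\]
The Darmois--Skitovich theorem states that if two linear forms in independent random variables are independent, then every variable with a nonzero coefficient in both is Gaussian (Kagan, Linnik and Rao, 1973, Theorem 3.1.1). So $(\eta_t,\varepsilon_{2t})\sim N(0,I_2)$.

Next, $\varepsilon_{2t}$ is independent of $(\eta_t,w_t)$, and $q'\varepsilon_t$ is independent of $w_t$. Computing $E\exp(ia\,q'\varepsilon_t+ib'w_t)$ in these two ways gives, for all $a\in\R$ and $b\in\R^k$,
\[
\exp(-\tfrac12a^2\cos^2\alpha)\,E\exp(ia\eta_t\sin\alpha+ib'w_t)=\exp(-\tfrac12a^2)\,E\exp(ib'w_t).
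\]
Hence $\eta_t$ is independent of $w_t$. So $(\eta_t,\varepsilon_{2t})$ is Gaussian and independent of $w_t$.

\textit{Part (ii).} The same $q$ must lie on the arcs at both points, and hence in both planes. The planes are distinct and both contain $e$, so $q=\pm e$. The inequality $q'\ab>0$ gives $q=e$. \qed

\subsection{Conditions C and L cannot be dropped}\label{a:ex}

Let $k=p=2$, let the two shocks be independent, and consider
\[
Y_{1t}=Y_{1,t-2}+S_{t-1}+\varepsilon_{1t},\qquad Y_{2t}^*=Y_{1,t-1}+aY_{2,t-2}+\varepsilon_{2t}.
\]
Take either $a=0$ with Gaussian shocks, which satisfies C, or $a=1$ with Laplace shocks, which satisfies L. Both structures are regular.

Suppose that $m=Y_{1,t-1}>0$. Conditional on the past and on $Y_{2t}^*\in[-m,0]$, the shadow rate has a distribution function $G_m$ that depends only on $m$. In the Laplace case this is because its conditional mean is positive, so its density on $[-m,0]$ is proportional to $\exp(\sqrt2y)$.

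Let $\Lambda$ be the piecewise linear map of $[0,1]$ that takes the values $0,1,0,1$ at $0,\frac13,\frac23,1$. It preserves the uniform distribution. For $m>0$, put $\chi_m=G_m^{-1}\circ\Lambda\circ G_m$ on $[-m,0]$. Let $\chi_m(y)=y$ for all other $(m,y)$. Then $\chi_m(y)$ is continuous in $(m,y)$, and $\chi_{Y_{1,t-1}}$ preserves the conditional distribution of $Y_{2t}^*$ given the past.

Form a second regular structure by replacing $S_{t-1}$ with $\chi_{Y_{1,t-2}}(S_{t-1})$. Under this structure, the process $(Y_{1t},\chi_{Y_{1,t-1}}(Y_{2t}^*))$ has the transition law of the first structure, and its image under $\Pi$ is $Y_t$. So the two structures are observationally equivalent. But below the bound, $g$ is one-to-one in the first lag of the shadow rate and $g^\dagger$ is not. Hence \eqref{eq:equiv} fails. By Proposition \ref{p:np}, the Gaussian example must violate L and the Laplace example must violate C.

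\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aruoba, S. B., M. Mlikota, F. Schorfheide, and S. Villalvazo (2022): ``SVARs with Occasionally-Binding Constraints,'' \emph{Journal of Econometrics}, 231, 477--499.

Berry, S. T., and P. A. Haile (2018): ``Identification of Nonparametric Simultaneous Equations Models with a Residual Index Structure,'' \emph{Econometrica}, 86, 289--315.

Chamberlain, G. (1986): ``Asymptotic Efficiency in Semi-Parametric Models with Censoring,'' \emph{Journal of Econometrics}, 32, 189--218.

Comon, P. (1994): ``Independent Component Analysis, a New Concept?'' \emph{Signal Processing}, 36, 287--314.

Duffy, J. A., and S. Mavroeidis (2026): ``Identification in (Endogenously) Nonlinear SVARs Is Easier Than You Think,'' arXiv:2604.07718.

Honoré, B. E. (1992): ``Trimmed LAD and Least Squares Estimation of Truncated and Censored Regression Models with Fixed Effects,'' \emph{Econometrica}, 60, 533--565.

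Honoré, B. E., and J. L. Powell (1994): ``Pairwise Difference Estimators of Censored and Truncated Regression Models,'' \emph{Journal of Econometrics}, 64, 241--278.

Hu, L. (2002): ``Estimation of a Censored Dynamic Panel Data Model,'' \emph{Econometrica}, 70, 2499--2517.

Hu, Y., and M. Shum (2012): ``Nonparametric Identification of Dynamic Models with Unobserved State Variables,'' \emph{Journal of Econometrics}, 171, 32--44.

Ikeda, D., S. Li, S. Mavroeidis, and F. Zanetti (2024): ``Testing the Effectiveness of Unconventional Monetary Policy in Japan and the United States,'' \emph{American Economic Journal: Macroeconomics}, 16(2); arXiv:2012.15158.

Kagan, A. M., Yu. V. Linnik, and C. R. Rao (1973): \emph{Characterization Problems in Mathematical Statistics}. New York: Wiley.

Kolesár, M., and M. Plagborg-Møller (2025): ``Dynamic Causal Effects in a Nonlinear World: the Good, the Bad, and the Ugly,'' arXiv:2411.10415.

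Lanne, M., M. Meitz, and P. Saikkonen (2017): ``Identification and Estimation of Non-Gaussian Structural Vector Autoregressions,'' \emph{Journal of Econometrics}, 196, 288--304.

Mankiewicz, P. (1972): ``On Extension of Isometries in Normed Linear Spaces,'' \emph{Bulletin de l'Académie Polonaise des Sciences, Série des Sciences Mathématiques, Astronomiques et Physiques}, 20, 367--371.

Mattner, L. (1993): ``Some Incomplete but Boundedly Complete Location Families,'' \emph{Annals of Statistics}, 21, 2158--2162.

Matzkin, R. L. (2008): ``Identification in Nonparametric Simultaneous Equations Models,'' \emph{Econometrica}, 76, 945--978.

Mavroeidis, S. (2021): ``Identification at the Zero Lower Bound,'' \emph{Econometrica}, 89, 2855--2885. Results are cited from arXiv:2103.12779.

Newey, W. K., and J. L. Powell (2003): ``Instrumental Variable Estimation of Nonparametric Models,'' \emph{Econometrica}, 71, 1565--1578.

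Virolainen, S. (2024): ``Identification by Non-Gaussianity in Structural Threshold and Smooth Transition Vector Autoregressive Models,'' arXiv:2404.19707.

\endgroup
\end{document}
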